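# ADMISSIBLE IMPROVEMENTS ON INADMISSIBLE SUPERHARMONIC BAYES ESTIMATORS OF A NORMAL MEAN, FOR EVERY PROPER SECOND STAGE PRIOR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Berger and Robert showed that certain hierarchical Bayes estimators of a multivariate normal mean are minimax whatever subjective prior is placed on the first stage mean. Their result needs a loss matched to the prior, and its benchmark is the unshrunken observation. In practice, the competitor of a subjective hierarchical analysis is the noninformative hierarchical analysis. We show that this benchmark can also be beaten with an arbitrary subjective prior.

Let the dimension be at least three, let the covariance matrix be known, and let the loss be any positive definite quadratic form. Consider the Bayes estimator for any superharmonic prior, for instance a normal hierarchy with a constant prior on the first stage variance. We prove that either this estimator is admissible, or there is a single modified first stage prior for which *every* proper second stage prior gives an admissible estimator with strictly smaller risk at every parameter value. The second alternative holds for the usual noninformative analysis of exchangeable or regression structured means, with arbitrary unequal variances. For opinions that locate the mean in a ball of radius at least one, the average gain is the largest possible up to a constant factor.

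The general first stage is defined through a heat kernel and is not in closed form. A closed form is given for equal variances and sum of squares error loss.

*Key Words and Phrases:* Hierarchical Bayes estimation; Subjective prior; Admissibility; Superharmonic prior; Unbiased estimator of risk; Heat kernel.

## 1. INTRODUCTION

Let $X\sim\mathcal N_p(\theta,\Sigma)$, where $p\ge3$ and $\Sigma$ is known and positive definite. An estimator $\delta$ of $\theta$ is judged by its risk

$$R(\theta,\delta)=E_\theta\,(\delta(X)-\theta)^tQ(\delta(X)-\theta),\tag{1.1}$$

with $Q$ positive definite. When $\Sigma=I$, $p\geq4$, and the coordinates of $\theta$ are believed to be similar, a standard choice is Lindley's estimator

$$x-\frac{p-3}{\sum_i(x_i-\bar x)^2}\,(x-\bar x\mathbf 1).\tag{1.2}$$

Its hierarchical Bayes counterparts extend to much richer structures.

**Example 1 (Regression structured means).** Let $\theta\sim\mathcal N_p(Y\beta,\tau I)$, where $Y$ is $p\times\ell$ of rank $\ell$ and $p-\ell\ge3$. The noninformative analysis gives $(\beta,\tau)$ a constant density. Exchangeability is the case $Y=\mathbf 1$, and a diagonal $\Sigma$ gives the Fay–Herriot model of small area estimation. □

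**Example 2 (Several variance parameters).** Let $\theta\sim\mathcal N_p(Y\beta,\sum_{i=1}^j\tau_iC_i)$, where the $C_i$ are known and nonnegative definite and $C_1$ is positive definite. Alternatively, let $\theta$ consist of independent $\mathcal N_q(0,\Sigma_\pi)$ vectors, with $\Sigma_\pi$ unknown. The noninformative analysis again gives all hyperparameters a constant density. □

Berger and Robert (1990) argue that subjective information about $\beta$ should be used, and they support this with a frequentist theorem. For a suitable first stage and a matching $Q$, the hierarchical Bayes estimator is minimax for *every* second stage prior on the mean. However mistaken the opinion, the result is no worse than $X$.

This leaves two difficulties. First, a statistician who declines to use an opinion does not fall back on $X$, but on (1.2) or on the noninformative hierarchical Bayes estimator $\delta_0$. The subjective estimator can be worse than $\delta_0$ (see Section 5.2). Second, for general $\Sigma$ and $Q$ the natural shrinkage pattern need not be minimax, so the guarantee is lost.

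Berger and Robert also point to a stronger possibility. Brown (1990) found that (1.2) is improved by further shrinkage toward a point, and they observe that subjective priors produce shrinkage of this kind. Can an arbitrary opinion be built into a Bayes estimator that dominates $\delta_0$ itself?

We show that it can, for every $\Sigma$ and $Q$. The result applies whenever $\delta_0$ comes from a superharmonic prior and is inadmissible, the latter condition being plainly necessary. One modification of the first stage, made before any opinion is elicited, serves for all opinions. If the opinion is a proper distribution, the improved estimator is admissible.

Among earlier works, Stein (1981), George (1986), Berger and Robert (1990), and Bhagwat, Strawderman and George (2026) obtain Bayes estimators that dominate $X$, the last three by mixing over targets. Brown (1971) relates admissibility to the recurrence of a diffusion. Berger and Strawderman (1996) and Berger, Strawderman and Tang (2005) use his theory to identify inadmissible hierarchical Bayes estimators. The integral test in our Theorem 2.1 is Brown's criterion in ball-volume form (see Roshka (2026)), and we claim no novelty for it.

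Much less is known about Bayes estimators that dominate a given shrinkage estimator; Maruyama and Strawderman (2021) comment on the difficulty. Kubokawa (1991) gives one for the James–Stein estimator. Brown and Zhao (2009) improve on the blockwise harmonic prior by adding a James–Stein term to its estimator. Matsuda, Komaki and Strawderman (2023) give priors that improve on the blockwise and singular value shrinkage priors asymptotically, as the sampling variance tends to zero. The complete class theorem guarantees that some admissible improvement exists. It does not describe the prior, and it does not say that domination survives mixing, which is what an arbitrary second stage requires.

Section 2 states the results, and Section 3 gives two risk comparisons. Section 4 constructs the first stage prior and proves the theorems. Section 5 contains the closed form and some discussion. Two technical lemmas are proved in the appendices.

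## 2. THE PRIORS AND THE MAIN RESULTS

### 2.1 THE BASELINE PRIOR

Write $\phi_S$ for the $\mathcal N_p(0,S)$ density. A prior $\pi$ with finite marginal $m=\phi_\Sigma*\pi$ has posterior mean

$$\delta^\pi(x)=x+\Sigma\nabla\log m(x).$$

A *baseline prior* is a nonzero prior of the form

$$\pi_0(\theta)=c_0+\int_0^\infty\!\!\int\phi_{\tau C}(\theta-\mu)\,\nu_0(d\mu)\,d\tau\tag{2.1}$$

whose marginal $m_0$ is finite. Here $c_0\ge0$, $C$ is positive definite, and $\nu_0$ is any measure on $\mathbb R^p$. By the Riesz decomposition, these are exactly the positive superharmonic functions for the operator $\mathrm{tr}(C\nabla^2)$. No symmetry of $\pi_0$ is assumed, and no relation among $\Sigma$, $Q$ and $C$. The posterior mean under $\pi_0$ is denoted by $\delta_0$.

The linear map $x\mapsto(\Sigma Q\Sigma)^{-1/2}x$ preserves the form of the problem and of (2.1). We may therefore use coordinates in which

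$$\Sigma Q\Sigma=I,$$

and we do so from now on. Let $B(a,r)$ be the Euclidean ball in these coordinates, and define

$$\Pi(a,r)=\int_{B(a,r)}\pi_0,\qquad g(a,R)=\int_R^\infty\frac{r\,dr}{\Pi(a,r)},\qquad G(\theta,a)=g(a,1+|\theta-a|).$$

Whether $g(a,R)$ is finite does not depend on $a$ or on $R>0$.

The letter $K$ denotes constants, at least 1, that depend only on $p,\Sigma,Q,C$ and may change at each occurrence. We write $f\asymp f'$ for $f/K\le f'\le Kf$.

### 2.2 DOMINATION FOR EVERY SECOND STAGE PRIOR

**THEOREM 2.1.** *Let $\pi_0$ be a baseline prior.*

(a) *If $g(0,1)=\infty$, then $\delta_0$ is admissible.*

(b) *If $g(0,1)<\infty$, there is a jointly measurable first stage prior density*

$$\pi_1(\theta|a)\asymp\pi_0(\theta)\,G(\theta,a),\qquad a\in\mathbb R^p,\tag{2.2}$$

*with the following property. For every probability distribution $\nu$ on $\mathbb R^p$, the prior $\int\pi_1(\theta|a)\nu(da)$ has a finite marginal, its posterior mean $\delta_\nu$ is admissible, and*

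$$R(\theta,\delta_\nu)<R(\theta,\delta_0)\qquad\text{for all }\theta.\tag{2.3}$$

*If $\nu_0$ is invariant under translation by $z$, then $\pi_1(\theta+z|a+z)=\pi_1(\theta|a)$.*

The density $\pi_1(\cdot|a)$ is improper, as is a normal first stage once its variance has been integrated against a constant prior. It is the baseline prior, reweighted to favor a neighborhood of the guess $a$. The next result shows that the opinion $\nu$ is put to effective use.

**THEOREM 2.2.** *In case* (b) *of Theorem 2.1,*

$$R(\theta,\delta_0)-R(\theta,\delta_\nu)\ \ge\ \frac{\nu(B(\theta,1))}{K\,\Pi(\theta,1)\int G(\theta,a)\,\nu(da)}.\tag{2.4}$$

*Suppose further that $\nu$ is $\pi_0$ conditioned on $B(a,R)$, where $R\ge1$, and put $\varepsilon=1/[\Pi(a,R)g(a,R)]$. Then $\delta_\nu$ gains at least $\varepsilon/K$ over $\delta_0$ at every point of $B(a,R)$. No estimator that dominates $\delta_0$ has $\nu$-average gain greater than $K\varepsilon$.*

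**Example 1 (continued).** Here $\nu_0$ is Lebesgue measure on $H=\{Y\beta\}$. By scaling, $\Pi(a,r)\propto r^{\ell+2}$ for $a\in H$. Thus case (b) holds for every $\ell\ge1$, and $G(\theta,Y\beta)\propto(1+|\theta-Y\beta|)^{-\ell}$. The new first stage is a location family,

$$\pi_1(\theta|Y\beta)=\pi_1(\theta-Y\beta|0).$$

With this first stage, *every proper prior on $\beta$ yields an admissible estimator that dominates the noninformative hierarchical Bayes estimator*. This holds for every $\Sigma$ and $Q$, even when $\beta$ is a single grand mean.

Vague opinions still help. If $\nu$ is uniform on a ball of radius $R\ge1$ in $H$, then (2.4) gives a gain of order at least $1/\log(2R)$ on that ball. □

**Example 2 (continued).** Assume that the marginal is finite. The variance component prior has the form (2.1) with $\tau=\tau_1$, and $\Pi(0,r)\propto r^{\ell+2j}$. So case (b) holds unless $\ell=0$ and $j=1$. The constant prior on $\Sigma_\pi$ has the form (2.1), with $\tau$ the smallest eigenvalue of $\Sigma_\pi$. There $\Pi(0,r)\propto r^{q(q+1)}$, and case (b) holds for $q\ge2$. □

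When $\pi_0\equiv1$ we have $\delta_0=X$, and (2.3) is minimaxity for every second stage prior, the phenomenon found by Berger and Robert.

## 3. RISK COMPARISONS

### 3.1 UNBIASED ESTIMATION OF THE IMPROVEMENT

Write $w=m_0$ and $v=\nabla\log w$. Lemma 4.1 below shows that $v$ is bounded. Define

$$Lf=\Delta f+v\cdot\nabla f,\qquad L^*f=\Delta f-\operatorname{div}(vf)=w\,L(f/w).$$

The operator $L$ generates the diffusion of Brown (1971). The following identity is standard; see Stein (1981) and Brown (1988).

**PROPOSITION 3.1.** *If $\pi$ has marginal $m$ and $\nabla\log m$ is bounded, then*

$$R(\theta,\delta_0)-R(\theta,\delta^\pi)=E_\theta\Big[-\frac{2L^*m}{m}+\Big|\nabla\log\frac mw\Big|^2\Big].\tag{3.1}$$

*Proof.* The posterior expectation of $\exp\{t^t\Sigma^{-1}(\theta-x)\}$ equals $\exp\{t^t\Sigma^{-1}t/2\}\,m(x+t)/m(x)$. Hence

$$P(|\theta-x|\geq n\mid x)\le Ke^{-n^2/K},\tag{3.2}$$

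where $K$ also depends on the bound for $\nabla\log m$. In particular $\nabla^2m/m$ is bounded. Stein's identity now shows that

$$\mathrm{tr}(Q\Sigma)+2\Delta m/m-|\nabla\log m|^2$$

is unbiased for $R(\theta,\delta^\pi)$. Subtract this from the same expression for $w$. □

The sufficient condition $L^*m<0$ is linear in $m$, so it survives mixing. The difficulty is to satisfy it with a function that is the marginal of a nonnegative prior.

### 3.2 A BOUND ON THE POSSIBLE IMPROVEMENT

The next result is a quantitative form of Blyth's method, along the lines of Brown (1971) and Eaton (1992). Its constants also depend on the bound for $\nabla\log m$.

**PROPOSITION 3.2.** *Let $\pi$ be as in Proposition 3.1, and put $M(r)=\int_{B(a,r)}m$. If $R(\theta,\delta)\le R(\theta,\delta^\pi)$ for all $\theta$, then for $R\ge1$,*

$$\int_{B(a,R)}[R(\theta,\delta^\pi)-R(\theta,\delta)]\,\pi(\theta)\,d\theta\le K\Big(\int_{4R}^\infty\frac{r\,dr}{M(r)}\Big)^{-1}.\tag{3.3}$$

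*If the integral on the right diverges, $\delta^\pi$ is admissible.*

*Proof.* Let $f\geq0$ be Lipschitz, have compact support, and equal 1 on $B(a,R)$. The left side of (3.3) is at most the excess Bayes risk of $\delta^\pi$ under the finite prior $f^2\pi$. The Bayes rule for that prior is $\delta^\pi+\mathrm{Cov}(f^2,\theta|x)/E(f^2|x)$. So the excess is at most

$$K\int\frac{|\mathrm{Cov}(f^2,\theta|x)|^2}{E(f^2|x)}\,m\,dx\le K\int E\big[(f(\theta)-f(\theta'))^2|\theta-\theta'|^2\,\big|\,x\big]\,m\,dx.$$

Here $\theta,\theta'$ are independent draws from the posterior. We have written the covariance as $\frac12E[(f^2(\theta)-f^2(\theta'))(\theta-\theta')|x]$ and applied the Cauchy–Schwarz inequality.

Let $\Lambda(y)$ be the essential supremum of $|\nabla f|$ on $B(y,1)$. When $\theta,\theta'\in B(x,n)$, the quantity inside the expectation is at most $Kn^4\int_{B(x,n+1)}\Lambda^2$. By (3.2) and the inequality $m(x)\le e^{K|x-y|}m(y)$, the excess is therefore at most $K\int\Lambda^2m$.

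Put $r_j=2^jR$. Let $f$ decrease linearly by $c_j$ as $|\theta-a|$ goes from $r_j$ to $r_{j+1}$, where $\sum_{j=0}^Jc_j=1$. Then

$$\int\Lambda^2m\le\sum_j c_j^2\,r_j^{-2}M(4r_j).$$

Taking $c_j\propto r_j^2/M(4r_j)$ and letting $J\to\infty$ gives (3.3).

If the integral diverges, apply (3.3) to $(\delta+\delta^\pi)/2$, with $R$ large. Strict convexity of the loss forces $\delta=\delta^\pi$ almost everywhere. □

## 4. CONSTRUCTION OF THE FIRST STAGE PRIOR

The natural candidate for $m/w$ is a Green function of $L$. (Priors built as Markov potentials appear, in a prediction problem, in Li and Komaki (2026).) But $w$ times a Green function need not be a marginal, and an approximation to it need not satisfy $L^*m\le0$. We therefore first construct a function $h$ with $Lh=-\rho<0$, choosing $\rho$ to have the same shape as the error made in approximating $wh$ by a marginal. We then make that error smaller than $w\rho/2$.

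### 4.1 THE BASELINE MARGINAL AND ITS HEAT KERNEL

Call $F\ge0$ *moderate* if $F(x+z)\le K(1+|z|)^KF(x)$ for all $x,z$. Sums and products of moderate functions are moderate, as are reciprocals of positive ones. Define

$$V(x,r)=\int_{B(x,r)}w,\qquad b=\frac1w\int_1^\infty\tau^{-1}(\phi_{\tau C}*\nu_0)\,d\tau.$$

The following lemma is proved in Appendix I.

**LEMMA 4.1.**

(i) *$w$ and $b$ are moderate, $|v|+b\le K$, and $|\nabla^jv|\le K_jb$ for each $j\ge1$.*

(ii) *$V(x,r)\le Kr^p\inf_{B(x,r)}w$ for $r>0$. Hence $V(x,\lambda r)\le K\lambda^pV(x,r)$ for $\lambda\ge1$.*

(iii) *$\pi_0\ge w/K$ and $\int_{B(x,1)}|\pi_0-w|\le Kb(x)w(x)$. Hence $\Pi(x,r)\asymp V(x,r)$ for $r\ge1$.*

(iv) *$\int_{B(x,r)}bw\le Kr^{-2}\log(2r)\,V(x,r)$ for $r\ge1$.*

Part (ii) says that $w$ is a Muckenhoupt $A_1$ weight, hence an $A_2$ weight, and that $w\,dx$ is doubling. By Fabes, Kenig and Serapioni (1982), it satisfies the Poincaré inequality

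$$\inf_c\int_B(f-c)^2w\le Kr^2\int_B|\nabla f|^2w$$

on every ball $B$ of radius $r$.

Let $\Gamma_t(x,y)$ be the heat kernel of $L$ with respect to $w\,dy$. It is smooth and symmetric, solves $\partial_t\Gamma_t=L\Gamma_t$, and has total mass at most 1. We use two consequences of doubling and the Poincaré inequality, whose constants depend only on those of the hypotheses (Grigor'yan (1991), Saloff-Coste (1992), Sturm (1996)). The first is

$$\frac{e^{-K_0|x-y|^2/t}}{K_0V(x,\sqrt t)}\le\Gamma_t(x,y)\le\frac{K_0\,e^{-|x-y|^2/(K_0t)}}{V(x,\sqrt t)}.\tag{4.1}$$

The second is Hölder continuity of solutions of $\partial_tf=Lf$. There is $\alpha\in(0,1)$ such that, for $t\ge1$, a solution bounded by 1 on $(t/2,3t/2)\times B(x,\sqrt t)$ has oscillation at most $Kt^{-\alpha}$ on $(t-\frac18,t+\frac18)\times B(x,\frac14)$.

Put $A=2K_0^2$. The next lemma is proved in Appendix II.

**LEMMA 4.2.** *If $s\ge At>0$ and $|x-x'|^2\le s$, then*

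$$\Gamma_t(x,y)\le K(s/t)^{p/2}\,\Gamma_s(x',y).\tag{4.2}$$

*For $s,t\ge1$ and $j=1,2,3$,*

$$|\nabla_x^j\Gamma_t(x,y)|\le Kt^{-\alpha}\,\Gamma_{2At}(x,y),\tag{4.3}$$

$$\int\Gamma_t(x,y)\,b(y)\,\Gamma_s(y,a)\,w(y)\,dy\le K(s\wedge t)^{\alpha/2-1}\,\Gamma_{2A(s\vee t)}(x,a).\tag{4.4}$$

### 4.2 A STRICT SUPERSOLUTION

Assume that $g(0,1)<\infty$, and fix $a\in\mathbb R^p$ and $T\ge1$. Until Section 4.4, the constants $K$ do not depend on $T$. For $0\le\gamma\le3$, define

$$U_\gamma(x)=\int_T^\infty t^{-\gamma}\,\Gamma_t(x,a)\,dt,$$

which is finite by (4.1). We will repeatedly use

$$\int_T^\infty t^{-\gamma}\,\Gamma_{\lambda t}(x,a)\,dt\le\lambda^{\gamma-1}U_\gamma(x),\qquad\lambda\ge1.\tag{4.5}$$

Taking $\lambda=A(1+|z|^2)$ and $s=\lambda t$ in (4.2) and (4.5) shows that $U_\gamma$ is moderate.

Write $P_tF(x)=\int\Gamma_t(x,y)F(y)w(y)\,dy$ and $u=U_\alpha$. Let $h=h_1+h_2$, where

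$$h_1=\int_T^\infty\big[1-(T/t)^\alpha\big]\,\Gamma_t(\cdot,a)\,dt,\qquad h_2=\int_1^\infty P_t(bu)\,dt.$$

**LEMMA 4.3.** *The function $h$ is $C^3$, the function $\rho=-Lh$ is moderate, and*

$$h\asymp U_0,\qquad|\nabla h|+|\nabla^2h|\le Ku,\qquad u\le KT^{-\alpha}h,\tag{4.6}$$

$$\rho\ge\alpha T^\alpha U_{1+\alpha}>0,\qquad|\nabla\rho|+bu\le K\rho.\tag{4.7}$$

*Proof.* Clearly $h_1\le U_0$, while (4.2) gives

$$h_1\ge(1-A^{-\alpha})\int_{AT}^\infty\Gamma_t(\cdot,a)\,dt\ge U_0/K.$$

By (4.3) and (4.5), we may differentiate under the integral, and $|\nabla^jh_1|\le Ku$ for $j=1,2,3$. Integration by parts in $t$ gives

$$\rho_1:=-Lh_1=\alpha T^\alpha U_{1+\alpha}.$$

This function is moderate, and $|\nabla\rho_1|\le K\rho_1$ by (4.3).

Next let $\gamma\in\{0,\alpha\}$. By (4.4),

$$\int_1^\infty t^{-\gamma}P_t(bu)\,dt\le K\int_T^\infty\!\!\int_1^\infty t^{-\gamma}s^{-\alpha}(s\wedge t)^{\alpha/2-1}\,\Gamma_{2A(s\vee t)}(\cdot,a)\,dt\,ds\le KU_\gamma.\tag{4.8}$$

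For the last step, integrate first over $s$ on $\{t\ge s\}$, using $\int_1^\infty s^{-1-\alpha/2}ds\le K$. On $\{t<s\}$ integrate first over $t$, using $\int_1^st^{\alpha/2-1-\gamma}dt\le Ks^{\alpha-\gamma}$. Then apply (4.5).

The case $\gamma=0$ of (4.8) gives $h_2\le KU_0$. The case $\gamma=\alpha$, together with (4.3), gives $|\nabla^jh_2|\le Ku$ for $j=1,2,3$. Since $u\le T^{-\alpha}U_0$, this proves (4.6).

Both $P_t(bu)$ and its $t$-derivative $LP_t(bu)$ are integrable over $t\geq1$. Hence $\rho_2:=-Lh_2=P_1(bu)$. Because $bu$ is moderate, (4.1) and doubling give $\rho_2\asymp bu$. Likewise $|\nabla\rho_2|\le KP_{2A}(bu)\le Kbu$. As $\rho=\rho_1+\rho_2$, the remaining assertions follow. □

### 4.3 FROM THE SUPERSOLUTION TO A PRIOR

Write $\phi=\phi_\Sigma$. Fix a real Schwartz function $\psi$ that has integral 1 and a compactly supported Fourier transform. For $N\ge1$, put $\psi_N(z)=N^p\psi(Nz)$. Dividing Fourier transforms gives a real Schwartz function $\kappa_N$ with $\phi*\kappa_N=\psi_N$. Define

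$$D=wh-\phi*(\pi_0h),\qquad\pi_1(\cdot|a)=\pi_0h+\kappa_N*D.\tag{4.9}$$

These convolutions converge, since $w$ and $h$ are moderate and $\Pi(x,1)\le Kw(x)$. With $Jf=f-\psi_N*f$, the corresponding marginal is

$$m_a=\phi*\pi_1(\cdot|a)=wh-JD.\tag{4.10}$$

**LEMMA 4.4.** *There are $N$ and $T$, depending only on $p,\Sigma,Q,C$, such that*

$$\tfrac12\pi_0h\le\pi_1(\cdot|a)\le\tfrac32\pi_0h,\qquad m_a\asymp wh,\qquad|\nabla m_a|\le Km_a,\qquad L^*m_a\le-\tfrac12w\rho.$$

*Proof.* Constants $K$ in this proof depend on neither $N$ nor $T$. Fix $x$, and write $f=O(M)$ if

$$|f(x+z)|\le KM(x)(1+|z|)^K\qquad\text{for all }z.$$

This relation is preserved by convolution with $\phi$ and its derivatives. By the mean value theorem,

$$\nabla f=O(M)\quad\text{implies}\quad|Jf(x)|\le KM(x)/N.\tag{4.11}$$

Since $\phi*\pi_0=w$, the function $D$ does not change when a constant is subtracted from $h$. With $\tilde h=h-h(x)$, we can thus write

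$$D=F-\phi*F-E,\qquad F=w\tilde h,\qquad E=\phi*[(\pi_0-w)\tilde h].$$

By (4.6), $\tilde h=O(u)$. Lemma 4.1(i) and (iii) then give

$$\nabla^jF=O(wu)\quad(0\le j\le2),\qquad\nabla^jE=O(wbu)\quad(0\le j\le3).$$

Hence $\nabla^jD=O(wu)$ for $0\leq j\le2$. At the point $x$ it follows that

$$|JD|+|\nabla JD|\le Kwu/N,\qquad|\kappa_N*D|\le K_Nwu,\tag{4.12}$$

where $K_N$ depends on $N$ but not on $T$.

To estimate $L^*JD$ at $x$, freeze the coefficients and put $L_0^*=\Delta-v(x)\cdot\nabla$. Since $L^*F=wLh=-w\rho$,

$$L_0^*F=-w\rho+\operatorname{div}\big[(v-v(x))F\big].$$

By Lemma 4.1(i), the functions $v-v(x)$, $\nabla v$ and $\nabla^2v$ are $O(b)$. So (4.7) gives

$$\nabla L_0^*F=O(w\rho+wbu)=O(w\rho).$$

The same bound holds for $\nabla L_0^*E$. As $L_0^*$ commutes with convolutions, $\nabla L_0^*D=O(w\rho)$. Therefore, at the point $x$, (4.11), (4.12) and (4.7) yield

$$|L^*JD|=\big|JL_0^*D-(\operatorname{div}v)\,JD\big|\le K(w\rho+bwu)/N\le Kw\rho/N.$$

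Choose $N$ so that the right side is at most $w\rho/2$. Since $x$ was arbitrary, (4.10) gives $L^*m_a\le-w\rho/2$ everywhere, for every $T\geq1$.

With $N$ fixed, (4.6), (4.12) and $w\le K\pi_0$ give

$$|\kappa_N*D|\le KK_NT^{-\alpha}\pi_0h,\qquad|JD|+|\nabla JD|\le KT^{-\alpha}wh.$$

Choose $T$ so that both coefficients are at most $\frac12$. Since $|\nabla(wh)|\le Kwh$, the remaining assertions follow. □

### 4.4 PROOFS OF THE THEOREMS

From now on $N$ and $T$ are fixed as in Lemma 4.4.

*Proof of Theorem 2.1.* Part (a) follows from Proposition 3.2, because $v$ is bounded and $V\asymp\Pi$ for radii at least 1.

For part (b), note first that doubling gives, for $R\ge1$,

$$g(a,2R)\asymp g(a,R),\qquad R^2\le KV(a,R)\,g(a,R).\tag{4.13}$$

Put $d=\sqrt T+|x-a|$. By (4.1) and doubling, $\Gamma_t(x,a)\asymp1/V(a,\sqrt t)$ for $t\ge d^2$, and $\Gamma_t(x,a)\le K/V(a,d)$ for $T\le t\le d^2$. With (4.13), this gives

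$$h(x)\asymp U_0(x)\asymp G(x,a).$$

Lemma 4.4 now proves (2.2). Since $\Gamma_t$ is symmetric, we also see that $G(x,a)\asymp G(a,x)$ and that $G$ is moderate in each argument. Measurability and the translation property are immediate from the construction.

Let $m_\nu=\int m_a\,\nu(da)$. This is finite, because $G(x,a)\le Kg(x,1)$ for all $a$. Its derivatives are the $\nu$-averages of those of $m_a$, by Fubini's theorem applied to the derivatives of $\phi$. Thus $|\nabla\log m_\nu|\le K$ and $L^*m_\nu<0$, and Proposition 3.1 gives (2.3).

It remains to prove admissibility. Let $R\ge1$. For $x\in B(a,R)$ and $t\ge R^2$, (4.1) and doubling give $\Gamma_t(x,a')\le K/V(a,\sqrt t)$ for every $a'$. For $t<R^2$ we use that $\Gamma_t$ has mass at most 1. With (4.13), we obtain

$$\int_{B(a,R)}G(x,a')\,w(x)\,dx\le KR^2+KV(a,R)\int_{R^2}^\infty\frac{dt}{V(a,\sqrt t)}\le K\,\Pi(a,R)\,g(a,R),\tag{4.14}$$

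uniformly in $a'$. Averaging over $a'\sim\nu$ shows that $M(r)=\int_{B(0,r)}m_\nu\le K\Pi(0,r)g(0,r)$ for $r\geq1$. Since $g(0,r)\to0$ as $r\to\infty$,

$$\int_4^\infty\frac{r\,dr}{M(r)}\ge\frac1K\int_4^\infty\frac{-\partial_rg(0,r)}{g(0,r)}\,dr=\infty.$$

By Proposition 3.2, $\delta_\nu$ is admissible. □

*Proof of Theorem 2.2.* Let $x,a\in B(\theta,1)$. Keeping only $T\le t\le2T$ in the lower bound (4.7) gives $\rho(x)\ge1/[K\Pi(\theta,1)]$. Hence, for $x\in B(\theta,1)$,

$$-L^*m_\nu(x)\ge\frac{w(x)\,\nu(B(\theta,1))}{K\,\Pi(\theta,1)},\qquad m_\nu(x)\le Kw(x)\int G(\theta,a)\,\nu(da).$$

The integrand in (3.1) is positive everywhere, and $P_\theta(X\in B(\theta,1))\ge1/K$. This proves (2.4).

Now let $\nu$ be $\pi_0$ conditioned on $B(a,R)$, and let $\theta\in B(a,R)$. The set $B(\theta,1)\cap B(a,R)$ has volume at least $1/K$, and on it $\pi_0\ge\Pi(\theta,1)/K$ by Lemma 4.1. So

$$\nu(B(\theta,1))\ge\frac{\Pi(\theta,1)}{K\,\Pi(a,R)}.$$

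Since $G$ is moderate and $\Pi(x,1)\le Kw(x)$, (4.14) gives

$$\int G(\theta,a')\,\nu(da')\le\frac K{\Pi(a,R)}\int_{B(a,R+1)}G(x,\theta)\,w(x)\,dx\le Kg(a,R).$$

By (2.4), the gain at $\theta$ is at least $\varepsilon/K$. The upper bound $K\varepsilon$ follows from (3.3) with $\pi=\pi_0$, together with (4.13). □

## 5. THE EQUAL VARIANCE CASE

### 5.1 A CLOSED FORM

Consider Example 1 with $\Sigma=Q=I$, $\ell\ge1$ and $n=p-\ell\ge3$. Let $P$ be the orthogonal projection onto $H$, and put $x_\perp=x-Px$. In place of (4.9), one can use the normal hierarchy

$$\theta\mid\beta,\tau,\xi\sim\mathcal N_p(Y\beta,\ \tau I+\xi P),\qquad\pi(\tau,\xi)=\frac{\xi^{n/2-2}}{(1+\tau+\xi)^{n/2-1}}\ \ \text{on }(0,\infty)^2,\qquad\beta\sim\nu.\tag{5.1}$$

Substituting $s=(1+\tau+\xi)^{-1}$ and $\lambda=(1+\tau)^{-1}-s$ gives

$$m(x|\beta)\propto\iint_{s,\lambda>0,\ s+\lambda<1}s^{\ell/2-1}\lambda^{n/2-2}\exp\Big\{-\frac{s|x-Y\beta|^2+\lambda|x_\perp|^2}2\Big\}\,d\lambda\,ds.\tag{5.2}$$

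The posterior mean is therefore

$$x-E[\lambda\,|\,x]\,x_\perp-E[s(x-Y\beta)\,|\,x].\tag{5.3}$$

**PROPOSITION 5.1.** *In this setting, for every proper $\nu$, the estimator* (5.3) *is admissible and has strictly smaller risk than $\delta_0$ at every $\theta$.*

*Proof.* Put $z=|x_\perp|^2$, $r=|x-Y\beta|$ and $c=n/2-1$. Let $F(z)=\int_0^zt^{c-1}e^{-t/2}dt$. Then $w\propto z^{-c}F(z)$, and $m(x|\beta)/w(x)$ is proportional to

$$\eta=\int_0^1s^{\ell/2-1}e^{-s(r^2-z)/2}\,\eta_s(z)\,ds,\qquad\eta_s(z)=e^{-sz/2}\,\frac{F((1-s)z)}{F(z)}.$$

Expressions at $z=0$ are defined by continuity. The operator $L$ is the sum of the Laplacian along $H$ and an operator that acts on functions of $z$ by $L_\perp f=4(zFf')'/F$.

Let $q=zF'/F$. From $(F\eta_s)'=-sF\eta_s/2+(1-s)^cF'$ we obtain

$$L_\perp\eta_s=(s^2z-2s)\,\eta_s+(2sq-4q')\,[\eta_s-(1-s)^c].$$

Here $q'<0$, because $1/q=\int_0^1t^{c-1}e^{(1-t)z/2}dt$. Also $\eta_s\le(1-s)^c$, because $F((1-s)z)=(1-s)^c\int_0^zt^{c-1}e^{-(1-s)t/2}dt$. The last term of the display is thus nonpositive. Adding the Laplacian along $H$ and integrating by parts in $s$,

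$$\begin{aligned}L\eta&\le\int_0^1s^{\ell/2}\,(sr^2-\ell-2)\,e^{-sr^2/2}\,\frac{F((1-s)z)}{F(z)}\,ds\\&=2\int_0^1s^{\ell/2+1}e^{-sr^2/2}\,\frac\partial{\partial s}\frac{F((1-s)z)}{F(z)}\,ds<0.\end{aligned}$$

In (5.2), each of $s$ and $\lambda$ has, given the other, a gamma distribution truncated from above. Their means are therefore at most $\min(1,\ell/r^2)$ and $\min(1,(n-2)/z)$. It follows that $|\nabla\log m(x|\beta)|\le\sqrt\ell+\sqrt{n-2}$. Mixing over $\beta$ and applying Proposition 3.1 proves domination.

Finally, $\eta$ is bounded by a multiple of $(1+r)^{-\ell}$, hence of $G(x,Y\beta)$. Admissibility follows from (4.14) as before. □

By Kubokawa (1991), applied to $x_\perp$, the estimator $\delta_0$ dominates (1.2) when $Y=\mathbf 1$. So for $p\ge4$, (5.3) is an admissible improvement on Lindley's estimator for every proper prior on the grand mean.

### 5.2 DISCUSSION

Some change in the first stage is unavoidable. In the setting of Section 5.1, suppose that one keeps $\theta\sim\mathcal N_p(Y\beta,\tau I)$ and the constant prior on $\tau$, and gives $\beta$ an independent proper prior. Then $\Pi(0,r)\le Kr^2$ for this prior, so the estimator is admissible by Theorem 2.1(a).

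It never dominates the noninformative estimator, however. Let $e\notin H$ be a unit vector. By dominated convergence, its marginal satisfies $r^{p-2}m(rx)\to\text{const}\cdot|x|^{2-p}$ as $r\to\infty$, with two derivatives, uniformly near $e$. The unbiased estimator of risk, which is bounded, then shows that

$$r^2\,[\,p-R(re,\delta)\,]\to(p-2)^2.$$

For the noninformative estimator the corresponding limit is $(n-2)^2/|e_\perp|^2$, which is larger when $e$ is near $H$. A badly mistaken opinion about $\beta$ is explained by a large $\tau$, and this switches off the shrinkage toward $H$. In (5.1), the extra parameter $\xi$ absorbs the conflict.

The results have three limitations. The covariance matrix is assumed known. The general first stage (4.9) depends on $\Sigma$ and $Q$ and involves constants that we have not evaluated, so Theorem 2.2 gives only the order of the gain. Finally, the guarantee is relative to $\delta_0$: if $\delta_0$ is not minimax, we do not claim that $\delta_\nu$ is.

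## APPENDIX I

*Proof of Lemma 4.1.* Put

$$q_\tau=\phi_{\tau C}*\nu_0,\qquad n_\tau=\phi_{\Sigma+\tau C}*\nu_0,\qquad w_j=\int_1^\infty\tau^{-j/2}q_\tau\,d\tau.$$

Then $w=c_0+\int_0^\infty n_\tau\,d\tau$ and $bw=w_2$. If $\tau C/K\le S\le K\tau C$, the Gaussian formula gives

$$|\nabla^j\phi_S|\le K_j\,\tau^{-j/2}\phi_{K\tau C},\qquad j\ge0.\tag{A1}$$

Apply this to $S=\Sigma+\tau C$, with $1+\tau$ in place of $\tau$, and note that $q_\tau\le Kn_\tau$ for $\tau\ge1$. We obtain

$$w\asymp c_0+w_0,\qquad|\nabla^jw|\le K_jw_j\quad(j\ge1).\tag{A2}$$

(i) For $\tau\ge1$ and $\lambda=2(1+|z|^2)$, we have $\phi_{\tau C}(x+z)\le K\lambda^{p/2}\phi_{\lambda\tau C}(x)$. Hence $w_0$ and $w_2$ are moderate, and so are $w$ and $b$. The $w_j$ decrease in $j$, so $|v|+b\le K$. Each term of $\nabla^jv$, for $j\geq1$, is a product of bounded factors $\nabla^iw/w$. It contains either a factor with $i\ge2$ or two factors with $i=1$. Since $w_1^2\le w_0w_2$, each term is at most $K_jb$.

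(ii) For $y\in B(x,r)$,

$$r^{-p}V(x,r)\le K(\phi_{r^2C}*w)(y)=K\Big(c_0+\int_{r^2}^\infty n_\tau(y)\,d\tau\Big)\le Kw(y).$$

Doubling follows by applying this to $B(x,\lambda r)$ and averaging over $y\in B(x,r)$.

(iii) By (A2), $\pi_0\ge c_0+w_0\ge w/K$. Next, $w-\pi_0=\int_0^\infty(n_\tau-q_\tau)\,d\tau$ almost everywhere. For $\tau\ge1$, (A1) gives

$$|n_\tau-q_\tau|=\frac12\Big|\int_0^1\mathrm{tr}(\Sigma\nabla^2)(\phi_{s\Sigma+\tau C}*\nu_0)\,ds\Big|\le K\tau^{-1}q_{K\tau}.$$

The integral of this bound over $\tau\ge1$ is at most $Kw_2$, which is moderate. For $\tau\le1$, there is a fixed $t_0\ge1$ such that

$$\int_{B(x,1)}(q_\tau+n_\tau)\le K[\phi_C*(q_\tau+n_\tau)](x)\le Kq_{t_0}(x)\le K\int_{t_0}^{2t_0}q_s(x)\,ds\le Kw_2(x).$$

This proves the second inequality of (iii). In particular $\Pi(x,1)\le Kw(x)$. So for $r\geq1$,

$$V(x,r)/K\le\Pi(x,r)\le K\int_{B(x,r+1)}\Pi(y,1)\,dy\le KV(x,r).$$

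(iv) We have

$$\int_{B(x,r)}w_2\le Kr^p(\phi_{r^2C}*w_2)(x)=Kr^p\int_1^\infty\tau^{-1}q_{\tau+r^2}(x)\,d\tau.$$

For $\tau\le r^2$, use $q_{\tau+r^2}\le Kr^{-2}\int_{2r^2}^{3r^2}q_s\,ds$. For $\tau>r^2$, use $\tau^{-1}\le r^{-2}$. The right side is then at most

$$Kr^{p-2}\log(2r)\int_{r^2}^\infty q_s(x)\,ds.$$

For $y\in B(x,r)$ and $s\ge r^2$, we have $q_s(x)\le Kq_{2s}(y)$. The last integral is therefore at most $Kw(y)$. Averaging over $y\in B(x,r)$ proves (iv). □

## APPENDIX II

*Proof of Lemma 4.2.* By symmetry, (4.1) also holds with $V(y,\sqrt t)$ in place of $V(x,\sqrt t)$. Under the hypotheses of (4.2),

$$\frac{K_0|x'-y|^2}{s}\le\frac{|x-y|^2}{K_0t}+2K_0,\qquad V(y,\sqrt s)\le K(s/t)^{p/2}V(y,\sqrt t).$$

These two inequalities and (4.1) give (4.2).

By (4.2), the solution $(s,x')\mapsto\Gamma_s(x',y)$ is at most $K\Gamma_{2At}(x,y)$ on $(t/2,3t/2)\times B(x,\sqrt t)$. Its oscillation on $(t-\frac18,t+\frac18)\times B(x,\frac14)$ is thus at most $Kt^{-\alpha}\Gamma_{2At}(x,y)$. By Lemma 4.1(i), the coefficients of $L$ and their derivatives are bounded. The interior Schauder estimates, applied to this solution minus its value at $(t,x)$, give (4.3).

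For (4.4) we may assume $t\le s$, by symmetry. Then

$$\frac{|x-y|^2}t+\frac{|y-a|^2}s\ge\frac{|x-y|^2}{2t}+\frac{|x-a|^2}{4s}.$$

By (4.1), the left side of (4.4) is at most

$$K\,\frac{e^{-|x-a|^2/(4K_0s)}}{V(a,\sqrt s)}\ \cdot\ \int\frac{e^{-|x-y|^2/(2K_0t)}}{V(x,\sqrt t)}\,b(y)w(y)\,dy.$$

The first factor is at most $K\Gamma_{2As}(x,a)$, by (4.1) and doubling. For the second, split the integral at the radii $|x-y|=2^i\sqrt t$, $i\geq0$, and apply Lemma 4.1(iv) and doubling. This gives the bound $Kt^{-1}\log(2t)\le Kt^{\alpha/2-1}$. □
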